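\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}

\begin{document}
\title{Sharp Limits of Safe Task Space Synchronization with a Drifting Jacobian and Time-Delayed Vision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, sharp limits are derived for synchronizing a robot end-effector with a human hand when their relative position is measured with a known delay $T$. The robot has at least two joints, unknown dynamics, undelayed joint velocity sensing and no torque limit. Its Jacobian $J$ need not be a fixed function of the joint angles. It is known only that its singular values lie in $[\sigma,\bar\sigma]$ and that $\|\dot J\|\le\omega+j\|\dot\theta\|$. It is shown that some controller can follow every sufficiently slow hand if and only if $\omega T<\pi\sigma$. At or above this threshold, no controller guarantees a smaller error than a robot that stands still. For $\omega=0$ and $j>0$, the supremum of the hand speeds that can be followed is exactly $\sigma^2/(jT)$, and a move-and-wait controller follows every smaller speed. For $j>0$ and $\delta=\pi-\omega T/\sigma>0$, this supremum is at least $\delta^{5/2}\sigma^2/(32jT)$, and the exponent $5/2$ cannot be improved uniformly in the number of joints. The controllers are explicit and use no regressor and no excitation assumption.
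\end{abstract}

\section{Introduction}
A robot that shares a task with a person must stay close to the current position of the hand, although camera data arrive late. If the kinematics are uncertain, the encoders do not determine the end-effector position, which must then be read from the same late images. The robot therefore learns only after a delay in which direction its own commands have moved it, and in the meantime the Jacobian may change. In this paper, it is determined how much change is compatible with safe synchronization.

Tracking with unknown constant kinematic parameters is treated in \cite{cheah}, task space synchronization of networked robots in \cite{liu,wang}, and uncalibrated visual servoing with delayed images in \cite{complexity}. The starting point of this work is \cite{source}, which combines a barrier Lyapunov function with concurrent learning to follow a delayed hand. There the end-effector position is available without delay, the parameters are constant, and excitation is assumed. Jacobians that change in unmodeled ways are estimated online in \cite{yip}, and unknown input gains are handled by probing or dither in \cite{ornik,dither}. These works design particular controllers. Limits that apply to all controllers are known for plants with uncertain growth \cite{xie,zliu} and for scalar plants whose input gain is redrawn independently at each step \cite{ranade}. However, the sharp limit for a rate-limited unknown gain matrix under measurement delay does not appear to be known.

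The contribution of this work is to find that limit. The robot has $m\ge2$ joints and no torque limit. The Jacobian has singular values in $[\sigma,\bar\sigma]$, obeys $\|\dot J\|\le\omega+j\|\dot\theta\|$, and is otherwise arbitrary. Let $x=\omega T/\sigma$, and let $v^*$ be the supremum of the hand speeds that some controller can follow. Three results are proved (Theorem~\ref{thm:main}).
\begin{enumerate}
\item $v^*>0$ if and only if $x<\pi$. The usual inverse Jacobian law already fails at $x=\pi/2$, even with an exact delayed Jacobian.
\item If $\omega=0$ and $j>0$, then $v^*=\sigma^2/(jT)$. Unlimited torque does not remove this speed limit.
\item If $j>0$, $x<\pi$ and $m\ge\pi/(\pi-x)$, then $v^*$ equals $(\pi-x)^{5/2}\sigma^2/(jT)$ up to absolute constant factors. The lower bound holds for all $m\ge2$.
\end{enumerate}
The controllers apply in particular to fixed kinematics that obey the bounds. The impossibility results use Jacobians that depend on time or on the path traveled, as for a mobile base with heading drift. They do not restrict a controller that knows $J$ to be a fixed function of $\theta$, or that measures the end-effector without delay.

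Several ideas are borrowed. Move-and-wait was observed in human teleoperators by Ferrell \cite{ferrell}. The constant $\pi$ was suggested by Bohman's theorem that a distribution whose characteristic function vanishes outside $[-T,T]$ has second moment at least $\pi^2/T^2$ \cite{bohman}. The predictor is a discrete form of the all-pass construction for delay systems in \cite{ftz}. Steering along the current error follows Blackwell \cite{blackwell}, probing follows \cite{ornik}, and the torque law is a funnel controller \cite{funnel}. Random turning against a lagged observer goes back to evasion games \cite{dubins}. Everything needed from these ideas is proved below.

\section{Kinematic and Dynamic Model}
\subsection{Joint Space Robot Dynamics}
Norms are Euclidean or induced, and $b_1,\dots,b_m$ is the standard basis of $\R^m$. The joint angles $\theta\in\R^m$, $m\ge2$, obey
\begin{equation}
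M(\theta)\ddot\theta+C(\theta,\dot\theta)\dot\theta+f(\dot\theta)+G(\theta)=\tau,\quad \dot\theta(0)=0. \label{eq:EL}
\end{equation}
\begin{assumption}\label{as:dyn}
The functions $M,C,f,G$ are locally Lipschitz. The matrix $M$ is symmetric with eigenvalues in a compact subinterval of $(0,\infty)$. The vector $C\dot\theta+f+G$ is bounded on each set $\{\|\dot\theta\|\le r\}$. None of these functions or bounds is known.
\end{assumption}
\begin{assumption}\label{as:hand}
The hand position $p_h(t)\in\R^n$, $n\le m$, is Lipschitz with $\|\dot p_h\|\le v$.
\end{assumption}

\subsection{Velocity Jacobian and Measurements}
The end-effector position $p\in\R^n$ satisfies
\begin{equation}
\dot p=J(t)\dot\theta,\qquad J(t)\in\R^{n\times m}. \label{eq:kin}
\end{equation}
\begin{assumption}\label{as:J}
The Jacobian is locally absolutely continuous, its $n$ singular values lie in $[\sigma,\bar\sigma]$, and almost everywhere
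\begin{equation}
\|\dot J\|\le\omega+j\|\dot\theta\|. \label{eq:drift}
\end{equation}
The constants $0<\sigma\le\bar\sigma$ and $\omega,j\ge0$ are known. Such a Jacobian is called admissible.
\end{assumption}
\begin{assumption}\label{as:meas}
At time $t$ the controller has $\dot\theta(t)$ and, if $t\ge T$, the delayed error $p_h(t-T)-p(t-T)$. The delay $T>0$ is known, and the controller may store past data.
\end{assumption}
\begin{remark}
For $\omega=0$ and $m=n$, the inequalities in Assumption~\ref{as:J} are those of \cite[Assumption~3]{source}, with $\sigma=1/\bar j_{p_{inv}}$, $\bar\sigma=\bar j_p$ and $j=\bar j_{p_{der}}$. The constant $\omega$ allows for drift that continues while the robot is at rest.
\end{remark}

\section{Safe Synchronization with Time-Delayed Information}
\subsection{Open Loop Error System}
The error at the current time is $e(t)=p_h(t)-p(t)$.

\paragraph*{Safe Synchronization Objective}
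A speed $v$ is \emph{followable} if there are a deterministic controller and constants $R,c>0$ with the following property. For every robot, hand, Jacobian and initial error allowed by Assumptions~\ref{as:dyn}--\ref{as:meas}, the solution exists for all time, $\dot\theta$ and $\tau$ are bounded, and
\begin{equation}
\|e(t)\|\le\max\{\|e(0)\|-ct,\,0\}+R,\quad t\ge0. \label{eq:obj}
\end{equation}
The supremum of the followable speeds is denoted by $v^*$, with $v^*=0$ if there are none. The bound (\ref{eq:obj}) enforces the constraints $|e_i|<k_{m_i}$ of \cite{source} for all time whenever $\|e(0)\|+R<\min_ik_{m_i}$.

\subsection{Error Dynamics}
Define
\begin{equation}
x=\omega T/\sigma,\qquad \delta=\pi-x,\qquad \kappa=\bar\sigma/\sigma .
\end{equation}
For $j>0$, measure time in units of $T$, joint angles in units of $\sigma/j$, and positions in units of $\sigma^2/j$. Then $T=\sigma=j=1$, $\omega=x$ and $\bar\sigma=\kappa$, and the unit of hand speed is $\sigma^2/(jT)$. Equation (\ref{eq:EL}) keeps its form. All lemmas and proofs use these units.

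The design is first carried out for a velocity command $u$ and the system
\begin{equation}
\dot e=w-Ju,\quad \|w\|\le v,\quad \|\dot J\|\le x+\|u\|, \label{eq:sys}
\end{equation}
where $J$ has singular values in $[1,\kappa]$. For a unit vector $\nu\in\R^n$, put $z=J^T\nu$. The robot advances along $\nu$ at the rate $z^Tu$, and
\begin{equation}
1\le\|z\|\le\kappa,\qquad \|\dot z\|\le x+\|u\|. \label{eq:z}
\end{equation}

\subsection{Synchronization Control}
A \emph{pulse} with displacement $d\in\R^m$ on $[t_0,t_0+\beta]$ is the command $u(t)=6\beta^{-3}(t-t_0)(t_0+\beta-t)\,d$. It has integral $d$ and length $\int\|u\|=\|d\|$. Between pulses, $u=0$.

\begin{lemma}[Probe]\label{lem:probe}
For every $x,v\ge0$ and $\eta\in(0,1)$ there are $m$ consecutive pulses, of total duration and total length at most $\eta$, with the following property. If they start at time $t_0$, then the values of $e$ at their endpoints determine a matrix $\hat J$ with $\|\hat J-J(t_0)\|\le\eta$.
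\end{lemma}
\begin{proof}
Let the $i$th pulse have duration $\beta$ and displacement $\sqrt\beta\,b_i$. Define $\hat Jb_i$ as minus the change of $e$ during this pulse, divided by $\sqrt\beta$. This vector is a weighted average of $J(t)b_i$ plus a term of norm at most $v\sqrt\beta$. Throughout the probe, $\|J(t)-J(t_0)\|\le xm\beta+m\sqrt\beta$. It suffices to take $\beta$ small.
\end{proof}

A \emph{routine} is a finite list of non-overlapping pulses with fixed timing in an interval of duration $L\ge1$. It is started with a unit vector $\nu$. Each displacement may depend on $\nu$ and on samples of $e$, taken at fixed times within the routine, that are at least one time unit old when the pulse begins. The routine has \emph{advance} $D$ if there is a constant $B$ such that, for every $\nu$ and every solution of (\ref{eq:sys}),
\begin{equation}
\int z^Tu\,dt\ge D,\qquad \int\|u\|\,dt\le B. \label{eq:routine}
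\end{equation}
Two routines are used.

\paragraph*{Move-and-Wait Routine}
Probe during $[0,\eta]$, wait for the result, and put $y=\hat J^T\nu$. During $[1+\eta,1+2\eta]$, apply a pulse with displacement $(\pi/2-x)\,y/\|y\|$.

\begin{lemma}\label{lem:wait}
Let $x<\pi/2$ and $v\ge0$. This routine has $L=1+2\eta$ and an advance $D$ that tends to $1-\sin x$ as $\eta\to0$.
\end{lemma}
\begin{proof}
The angle between $y$ and $z(0)$ is at most $\arcsin\eta$. By (\ref{eq:z}), the direction of $z$ turns at a rate of at most $x+\|u\|$. Hence, when a length $\ell$ of the last pulse has been covered, the angle between $y$ and $z$ is at most $x+\ell+\eta'$, where $\eta'=\arcsin\eta+(2x+1)\eta$. Since $x+\ell\le\pi/2$,
\[
z^Ty/\|y\|\ge\cos(x+\ell)-\kappa\eta'.
\]
The probe contributes at least $-\kappa\eta$. Integration over $0\le\ell\le\pi/2-x$ gives $D=1-\sin x-\kappa\eta-\kappa\eta'\pi/2$.
\end{proof}

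\paragraph*{Predictive Routine}
For $x\ge\pi/2$, the latest estimate of $z$ can be orthogonal to its current value, so more of the past is used. Choose an integer $N\ge1$ and angles with
\begin{equation}
0<\xi<\varphi\le\pi/2,\qquad N\xi+\varphi<\pi, \label{eq:angles}
\end{equation}
and define
\begin{equation}
\lambda=\frac{\sin(\varphi-\xi)}{\sin\varphi},\quad \rho=\frac{\sin\xi}{\sin\varphi},\quad \mu=\frac{\lambda}{\rho^2}. \label{eq:pars}
\end{equation}
For vectors $y_0,\dots,y_K$, let
\begin{align}
\hat y_k={}&\lambda\hat y_{k-1}-\rho\hat y_{k-N-1}\nonumber\\
&+\frac{\lambda}{\rho}\big(y_{k-N}-2\cos\xi\;y_{k-N-1}+y_{k-N-2}\big), \label{eq:filter}
\end{align}
where terms with negative indices are zero. The output $\hat y_k$ uses only data that are at least $N$ steps old. The next lemma shows that it is nevertheless positively correlated with $y_k$, on average, when $y$ varies slowly enough.

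\begin{lemma}\label{lem:filter}
Under (\ref{eq:angles}), every sequence $y_0,\dots,y_K$ satisfies
\begin{align}
2\sum_{k=0}^Ky_k^T\hat y_k\ge{}&\sum_{k=0}^K\Big(\|\hat y_k\|^2+4\mu\sin^2\tfrac{\xi}{2}\,\|y_k\|^2\Big)\nonumber\\
&-\mu\sum_{k=1}^K\|y_k-y_{k-1}\|^2\nonumber\\
&-\mu\big(\|y_0\|^2+\|y_K\|^2\big). \label{eq:corr}
\end{align}
\end{lemma}
The proof is given in Appendix~\ref{app:filter}.

The routine has $K+1\ge N$ slots of duration $1/N$, so that $L=(K+1)/N$. Let $\eta\le1/(2N)$ and $g>0$. In slot $k$, probe during $[k/N,\,k/N+\eta]$ and put $y_k=\hat J^T\nu$. Then apply a pulse with displacement $g\hat y_k$ during $[k/N+\eta,\,k/N+2\eta]$. The newest sample needed for $\hat y_k$ is taken no later than $k/N+\eta-1$, so it arrives in time.

\begin{lemma}\label{lem:pred}
Let $x<\pi$ and $v\ge0$. The parameters of this routine can be chosen so that $D/L>\delta^{5/2}/32$.
\end{lemma}
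The proof is given in Appendix~\ref{app:pred}.

\paragraph*{Command and Torque}
The command $u$ is generated by running one routine on each interval $[iL,(i+1)L]$, $i=0,1,\dots$, with
\begin{equation}
\nu_i=e(iL-1)/\|e(iL-1)\|. \label{eq:nu}
\end{equation}
If $i=0$ or $e(iL-1)=0$, any unit vector is used. With $\tilde u=\dot\theta-u$ and a constant $\varepsilon>0$, the torque is designed as
\begin{equation}
\tau=-\frac{\tilde u}{\varepsilon^2-\|\tilde u\|^2}. \label{eq:tau}
\end{equation}

\subsection{Closed-loop Error Dynamics}
\begin{lemma}\label{lem:repeat}
Suppose that the routine satisfies (\ref{eq:routine}) and that $d:=D-vL>0$. Put $H=\kappa B+vL$. Then every solution of (\ref{eq:sys}) under the command above satisfies (\ref{eq:obj}) with $c=d/(2L)$ and $R=7H^2/d$.
\end{lemma}
\begin{proof}
Write $e_i=e(iL)$ and $\Delta_i=e_{i+1}-e_i$. Within one run, $e$ changes by at most $H$, and $d\le H$. By (\ref{eq:routine}), $\nu_i^T\Delta_i\le-d$. For $i\ge1$, the vector $e(iL-1)$ is within $H$ of $e_i$, so that $\big\|e_i-\|e_i\|\nu_i\big\|\le2H$. Therefore,
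\[
\|e_{i+1}\|^2\le\|e_i\|^2-2d\|e_i\|+5H^2 .
\]
If $\|e_i\|\ge5H^2/d$, then $\|e_{i+1}\|\le\|e_i\|-d/2$. Otherwise $\|e_{i+1}\|\le5H^2/d+H$. By induction, for $i\ge1$,
\[
\|e_i\|\le\max\{\|e_0\|+H-(i-1)d/2,\;5H^2/d+H\}.
\]
For $t\in[iL,(i+1)L]$, it holds that $\|e(t)\|\le\|e_i\|+H$ and $(i-1)d/2\ge ct-d$. The claim follows from $d\le H\le H^2/d$. For $i=0$ it follows from $\|e(t)\|\le\|e_0\|+H$.
\end{proof}

\subsection{Stability Analysis}
For $0\le x<\pi$, define the continuous function
\begin{equation}
V_-(x)=\max\Big\{\frac{\delta^{5/2}}{32},\;1-\sin\big(\min\{x,\tfrac{\pi}{2}\}\big)\Big\}.
\end{equation}
\begin{theorem}\label{thm:suff}
Let Assumptions~\ref{as:dyn}--\ref{as:meas} hold with $x<\pi$. If $j>0$, every speed $v<V_-(x)\sigma^2/(jT)$ is followable. If $j=0$, every speed is followable. For each such $v$ there are constants $R,U$ such that, for every $a\in(0,1]$, the speed $av$ is followable with radius $aR$ and with $\|\dot\theta\|\le aU$.
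\end{theorem}
\begin{proof}
Let $j>0$, so that $v<V_-(x)$ in normalized units. Choose $\varepsilon>0$ with $x+\varepsilon<\pi$ and $v+\kappa\varepsilon<V_-(x+\varepsilon)$. By Lemma~\ref{lem:wait} or Lemma~\ref{lem:pred}, there is a routine for (\ref{eq:sys}), with $(x,v)$ replaced by $(x+\varepsilon,v+\kappa\varepsilon)$, that has $D>(v+\kappa\varepsilon)L$. Apply it with (\ref{eq:nu}) and (\ref{eq:tau}).

Since $\tilde u(0)=0$, there is a maximal interval on which the solution exists and $\|\tilde u\|<\varepsilon$. On this interval,
\[
\dot e=(\dot p_h-J\tilde u)-Ju,\qquad \|\dot J\|\le x+\varepsilon+\|u\|,
\]
which is the system for which the routine was designed. The pulses have fixed durations and displacements of norm at most $B$. Hence $u$ and $\dot u$ are bounded by constants of the design, and $\dot\theta$ is bounded. Assumption~\ref{as:dyn} then provides $c_1,c_2>0$ such that
\[
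\frac{d}{dt}\frac{\|\tilde u\|^2}{2}\le-\frac{c_1\|\tilde u\|^2}{\varepsilon^2-\|\tilde u\|^2}+c_2\varepsilon .
\]
The right side is negative for $\varepsilon_1\le\|\tilde u\|<\varepsilon$, for some $\varepsilon_1<\varepsilon$. Thus $\|\tilde u\|\le\varepsilon_1$, the interval is $[0,\infty)$, and $\tau$ is bounded. Lemma~\ref{lem:repeat} gives (\ref{eq:obj}).

For the last claim, compute $u$ from $e/a$, and use $\tilde u=\dot\theta-au$ and $a\varepsilon$ in (\ref{eq:tau}). If $\|\dot p_h\|\le av$, then $e/a$ and $u$ satisfy the same system as before, because $\|\dot J\|\le x+a\varepsilon+a\|u\|$. The argument therefore gives the radius $aR$ and $\|\dot\theta\|\le a(\sup\|u\|+\varepsilon)$.

Finally, a Jacobian that is admissible for $j=0$ is admissible for every $j>0$, and the speed bound tends to infinity as $j\to0$.
\end{proof}

\begin{remark}
A time-stamped delay of at most $T$ is covered by buffering. Small camera noise is also covered. The controller reads $e$ at fixed instants that are separated by some $\beta>0$. Noise of norm at most $\varepsilon_0$ at these instants extends linearly to a signal whose slope is at most $2\varepsilon_0/\beta$, and this slope can be included in $w$. A design for the speed $v'>v$ thus tolerates $\varepsilon_0=(v'-v)\beta/2$, with $R$ increased by $2\varepsilon_0$.
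\end{remark}

\section{Limits for Arbitrary Controllers}
In this section the controller is given more information. It knows the dynamics, $p(0)$, the entire hand trajectory, and at time $t$ the exact values of $p$ and $J$ on $[0,t-T]$. It may be nonlinear, time-varying and discontinuous. It is required only to be deterministic and to produce a locally integrable $\dot\theta$. For $0\le x<\pi$, define
\begin{equation}
V_+(x,m)=\min\Big\{1,\;\delta^2\sqrt{\frac{2}{m}+\frac{2\delta}{\pi}}\Big\}.
\end{equation}
\begin{theorem}\label{thm:nec}
Let $m\ge2$, and fix such a controller, a hand trajectory and a unit vector $\nu\in\R^n$.
\begin{enumerate}
\item[(a)] If $x\ge\pi$ and $j\ge0$, then for every $t\ge0$ there is an admissible Jacobian for which $\nu^T(p(t)-p(0))\le0$.
\item[(b)] If $x<\pi$ and $j>0$, then for every integer $k\ge1$ there is an admissible Jacobian for which
\begin{equation}
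\nu^T(p(kT)-p(0))\le kV_+(x,m)\,\sigma^2/j. \label{eq:nec}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
If $j=0$, any positive number is used in place of $j$ to define the units. Write $u=\dot\theta$. Then $u$ on $[0,1]$ does not depend on $J$, and $u$ on $[0,t+1]$ is determined by $J$ on $[0,t]$. A Jacobian that depends causally on $u$ therefore defines a unique closed loop, one unit interval at a time.

Choose $\Pi\in\R^{n\times m}$ with orthonormal rows and $\Pi^T\nu=b_1$. All Jacobians below have the form $J=\Pi Q^T$ with $Q$ orthogonal. Their singular values equal $1$, $\|\dot J\|\le\|\dot Q\|$, and $z=Qb_1$.

\emph{Step 1: the bound $1$ in $V_+$.}
Let $Q(t)$ be the rotation by an angle $\Phi(t)$ in the plane of $b_1,b_2$, with $\Phi(0)=0$. Once $J$ is defined on $[0,i]$, the velocity $u$ on $[i,i+1]$ is fixed. On this interval put
\[
\Phi(t)=\Phi(i)\pm\phi(t),\qquad \phi(t)=\min\Big\{\frac{\pi}{2},\int_i^t\|u\|\Big\}.
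\]
Both signs give $\|\dot J\|\le\|u\|$. The average of the two resulting vectors $z(t)$ is $z(i)\cos\phi(t)$. Hence one of the signs gives
\[
\int_i^{i+1}z^Tu\,dt\le\int_i^{i+1}\|u\|\cos\phi\,dt\le\int_0^{\pi/2}\cos\phi\,d\phi=1 .
\]
Choosing this sign for each $i$ yields $\nu^T(p(k)-p(0))\le k$.

\emph{Step 2: a family of Jacobians.}
Let $S(s)=\sin s$ for $0\le s\le\pi$ and $S(s)=0$ otherwise. Extend the basis periodically by $b_{l+m}=b_l$, and put $r_l=l\pi/m$. For signs $\chi_l=\pm1$, $l>-m$, define
\begin{equation}
Z(s)=\sqrt{\frac2m}\sum_{l>-m}\chi_l\,S(s-r_l)\,b_l,\qquad s\ge0. \label{eq:Z}
\end{equation}
Each coordinate of $Z$ is a sequence of half sine waves with freely chosen signs. For $m\ge2$,
\[
\sum_{l=1}^m\sin^2(s-r_l)=\sum_{l=1}^m\cos^2(s-r_l)=\frac m2 .
\]
Thus $\|Z\|=1$ everywhere, and $\|Z'\|=1$ except at the points $r_l$. Let $Q(0)$ be a rotation, depending only on $Z(0)$, with $Q(0)b_1=Z(0)$, and solve
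\[
Q'=(Z'Z^T-ZZ'^T)\,Q .
\]
The matrix in parentheses is skew-symmetric, has norm $1$, and maps $Z$ to $Z'$. Consequently $Q$ is orthogonal, $\|Q'\|=1$ and $Qb_1=Z$. Define $J(t)=\Pi Q(s(t))^T$, where
\[
s(t)=\begin{cases}\pi t,&x\ge\pi,\\ xt+\int_0^t\|u\|,&x<\pi.\end{cases}
\]
This Jacobian is admissible for every choice of signs. For $x\ge\pi$ it is admissible even if $j=0$.

\emph{Step 3: unseen waves contribute nothing on average.}
Put $t_l=1$ for $l<0$, and for $l\ge0$ put
\[
t_l=1+\sup\{t\ge0:s(t)\le r_l\}\in[1,\infty].
\]
Reversing $\chi_l$ changes neither $t_l$ nor $u$ before time $t_l$. For $l<0$ this is immediate. For $l\ge0$, the reversal leaves $Q$ unchanged on $[0,r_l]$. If the two closed loops have the same $u$ on $[0,t]$ and $s(t)\le r_l$, then they have the same $J$ on $[0,t]$, and hence the same $u$ on $[0,t+1]$. Induction shows that $u$, and therefore $s$, agree up to time $t_l$. So $t_l$ is unchanged as well.

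Fix a final time $\bar t$. It follows that reversing $\chi_l$ reverses the sign of
\[
X_l=\sqrt{\frac2m}\int_0^{\min\{\bar t,t_l\}}\chi_l\,S(s(t)-r_l)\,b_l^Tu(t)\,dt .
\]
Only finitely many signs can affect the interval $[0,\bar t\,]$. Indeed, if there are finitely many possible $u$ on $[0,i]$, then $s(i)$ is bounded over them. Finitely many signs then determine $J$ on $[0,i]$ and $u$ on $[0,i+1]$. Averaging over these signs gives each $X_l$ mean zero, so some choice has $\sum_lX_l\le0$. For this choice,
\begin{equation}
\nu^T(p(\bar t)-p(0))\le\int_0^{\bar t}z_o^Tu\,dt, \label{eq:seen}
\end{equation}
where $z_o(t)$ consists of the terms of $Z(s(t))$ with $t_l<t$.

\emph{Step 4: seen waves have almost expired.}
If $t_l<t$, then $t>1$ and $r_l<s(t-1)$. Hence
\begin{equation}
s(t)-r_l>s(t)-s(t-1). \label{eq:phase}
\end{equation}
For $x\ge\pi$, the right side equals $\pi$. Then $z_o=0$, and (\ref{eq:seen}) proves (a).

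For $x<\pi$, the right side of (\ref{eq:phase}) equals $x+A(t)$, where $A(t)=\int_{t-1}^t\|u\|$. Thus $z_o(t)=0$ whenever $A(t)\ge\delta$. At any time, the nonzero terms of $z_o$ have phases $s(t)-r_l$ in $(x,\pi)$, spaced by $\pi/m$. There are at most $1+m\delta/\pi$ of them, they lie in different coordinates, and each has $S\le\delta$. Therefore,
\[
\|z_o\|\le\delta\sqrt{2/m+2\delta/\pi}.
\]
Consider an interval $[i,i+1]$, $i\ge1$, on which $A<\delta$ somewhere, and let $t^*$ be the supremum of such times in the interval. Then $z_o=0$ on $(t^*,i+1]$, and $\int_i^{t^*}\|u\|\le A(t^*)\le\delta$. So each unit interval contributes at most $\delta^2\sqrt{2/m+2\delta/\pi}$ to (\ref{eq:seen}). Together with Step~1, this proves (b).
\end{proof}

The two theorems combine to give the main result.
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:dyn}--\ref{as:meas} hold with $m\ge2$.
\begin{enumerate}
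\item[(i)] A positive speed is followable if and only if
\[
\omega T<\pi\sigma .
\]
In that case, any positive radius $R$ and any positive joint speed limit can be met for all sufficiently slow hands. Otherwise, for every controller, hand trajectory and time $t$, some admissible Jacobian gives $\|e(t)\|\ge\|p_h(t)-p(0)\|$.
\item[(ii)] If $\omega=0$ and $j>0$, then $v^*=\sigma^2/(jT)$, and the move-and-wait routine follows every smaller speed.
\item[(iii)] If $x<\pi$ and $j>0$, then
\[
V_-(x)\le v^*jT/\sigma^2\le V_+(x,m).
\]
In particular, for $m\ge\pi/\delta$,
\[
\frac{\delta^{5/2}}{32}\le\frac{v^*jT}{\sigma^2}\le\frac{2\,\delta^{5/2}}{\sqrt\pi}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The positive statements follow from Theorem~\ref{thm:suff}. For $x\ge\pi$, apply Theorem~\ref{thm:nec}(a) with $\nu$ in the direction of $p_h(t)-p(0)$. This gives the last claim of (i), which contradicts (\ref{eq:obj}) for a resting hand with $\|e(0)\|>R$. For $x<\pi$ and $j>0$, take $p_h(t)=p(0)+vt\nu$. By (\ref{eq:nec}), some admissible Jacobian gives
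\begin{equation}
\|e(kT)\|\ge k\big(vT-V_+(x,m)\sigma^2/j\big). \label{eq:growth}
\end{equation}
This is unbounded in $k$ if $v>V_+\sigma^2/(jT)$, which proves (iii). Part (ii) follows from $V_-(0)=V_+(0,m)=1$ and Lemma~\ref{lem:wait}.
\end{proof}
\begin{remark}
The bound (\ref{eq:growth}) uses only a straight hand motion of length $kvT$, so it also applies in a bounded workspace. Above the speed $V_+\sigma^2/(jT)$, the worst-case error is at least a fixed fraction of that length.
\end{remark}

\section{Examples}
Consider an omnidirectional base that is commanded in its body frame and observed by an external camera. Then $m=n=2$, $\sigma=\bar\sigma=1$, and $J$ is the rotation by the unmeasured heading. Inequality (\ref{eq:drift}) says that the heading drifts by at most $\omega$ per unit time plus $j$ per unit distance. For $m=n=2$, the Jacobians in Theorem~\ref{thm:nec} can be taken to be such rotations, so the limits are exact for this system. With the delay $T=0.45$~s used in \cite{source}, the critical drift is $\pi/T\approx6.98$~rad/s. With $\omega=0$ and $j=2$~rad/m, the critical hand speed is $1/(jT)\approx1.11$~m/s.

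This example also explains the constant $\pi$. For $m=2$, the curve (\ref{eq:Z}) is a sequence of quarter turns, each to the left or to the right. At $\omega T=\pi$ each takes time $T/2$, so every window of length $T$ contains a complete quarter turn that the controller has not seen. Its two possible outcomes are opposite headings.

For comparison, consider the law $\dot\theta(t)=k_pJ(t-T)^{-1}e(t-T)$, which uses the exact delayed Jacobian. Let the hand rest and the heading turn at the constant rate $\pi/(2T)$. Identifying $\R^2$ with $\mathbb C$ gives $\dot e(t)=-\im k_p\,e(t-T)$. For $0<b<\pi/(2T)$, the number $\zeta=b\tan(bT)-\im b$ has positive real part, and $\zeta\exp(\zeta T)$ is a negative multiple of $\im$. Its modulus takes every positive value as $b$ varies. The law is therefore unstable for every gain $k_p>0$, at half the critical drift.

\section{Conclusion}
In this paper, task space synchronization from a delayed error measurement is analyzed for robots with at least two joints and no torque limit, whose Jacobian is known only through singular value and rate bounds. Synchronization with slow hands is possible exactly when $\omega T<\pi\sigma$. For $\omega=0$ and $j>0$, the critical hand speed is $\sigma^2/(jT)$. Three questions are not settled here: whether the critical speed itself is followable, the exact value of $v^*$ for $0<x<\pi$, and its order as $\delta\to0$ for fixed $m$, which lies between $\delta^{5/2}$ and $\delta^2$. The controllers use short pulses to approach the limits, and neither their peak torque nor the radius $R$ has been optimized.

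\appendices
\section{Development of the Correlation Bound}\label{app:filter}
This appendix proves Lemma~\ref{lem:filter}. By (\ref{eq:angles}) and (\ref{eq:pars}), $0<\lambda<1$ and $e^{\im\xi}-\lambda=\rho e^{\im\varphi}$. Hence
\begin{equation}
\rho^2=1+\lambda^2-2\lambda\cos\xi=(1-\lambda)^2+4\lambda\sin^2\tfrac\xi2 . \label{eq:rho}
\end{equation}
Let $q$ be the backward shift, and define
\begin{align*}
P(q)&=1-\lambda q+\rho q^{N+1},\\
P^*(q)&=q^{N+1}P(1/q)=q^{N+1}-\lambda q^N+\rho .
\end{align*}
Expanding and using (\ref{eq:rho}) yields
\[
\rho P-(1-\lambda q)P^*=\lambda q^N(1-2q\cos\xi+q^2).
\]
The recursion (\ref{eq:filter}) is therefore equivalent to
\begin{equation}
y-\hat y=\frac1\rho\,\frac{P^*(q)}{P(q)}\,(1-\lambda q)\,y. \label{eq:allpass}
\end{equation}

The polynomial $P$ has no zero in the closed unit disk. To see this, consider $1-\lambda q+rq^{N+1}$ for $0\le r\le\rho$. Suppose that it vanishes on the unit circle. By conjugation, the zero can be written as $q=e^{-\im\alpha}$ with $0\le\alpha\le\pi$, and then
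\[
e^{\im N\alpha}(e^{\im\alpha}-\lambda)=-r .
\]
Both the modulus and the argument of $e^{\im\alpha}-\lambda$ increase with $\alpha\in[0,\pi]$. Comparing moduli gives $\alpha\le\xi$. The left side is then nonzero and has argument in $[0,N\xi+\varphi]\subset[0,\pi)$, which is a contradiction. By the argument principle, the number of zeros in the disk is the same for $r=\rho$ as for $r=0$, where there are none.

Thus $P^*/P$ is a stable causal filter with modulus $1$ on the unit circle. By Parseval's identity and causality, it does not increase the sum of squares over $0\le k\le K$. So (\ref{eq:allpass}) implies
\[
\rho^2\sum_{k=0}^K\|y_k-\hat y_k\|^2\le\sum_{k=0}^K\|y_k-\lambda y_{k-1}\|^2 .
\]
Each term on the right equals
\[
\lambda\|y_k-y_{k-1}\|^2+(1-\lambda)\|y_k\|^2-\lambda(1-\lambda)\|y_{k-1}\|^2 .
\]
Since $y_{-1}=0$, their sum is at most
\begin{align*}
&\lambda\sum_{k=1}^K\|y_k-y_{k-1}\|^2+(1-\lambda)^2\sum_{k=0}^K\|y_k\|^2\\
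&\quad+\lambda\big(\|y_0\|^2+\|y_K\|^2\big).
\end{align*}
Substituting into $2y_k^T\hat y_k=\|y_k\|^2+\|\hat y_k\|^2-\|y_k-\hat y_k\|^2$, summed over $k$, and using (\ref{eq:rho}) gives (\ref{eq:corr}).

\section{Development of a Bound on the Advance}\label{app:pred}
This appendix proves Lemma~\ref{lem:pred}. Put $\Omega=(\pi+x)/2$, so that $\Omega-x=\pi-\Omega=\delta/2$. Consider $\varphi\in(0,\delta/2)$ and $\gamma>0$ with
\begin{equation}
\gamma^2\sin^2\varphi<\Omega(\Omega-x). \label{eq:gamma}
\end{equation}
As $\varphi\to\delta/2$ and (\ref{eq:gamma}) approaches equality, the quantity $W=\gamma(\Omega-x)\sin^2\varphi/(2\Omega)$ tends to
\[
\frac{(\delta/2)^{3/2}\sin(\delta/2)}{2\sqrt\Omega}\ge\frac{\delta^{5/2}}{2^{5/2}\pi^{3/2}}>\frac{\delta^{5/2}}{32},
\]
where $\sin(\delta/2)\ge\delta/\pi$ and $\Omega<\pi$ are used. Fix $\varphi$ and $\gamma$ with $W>\delta^{5/2}/32$.

Set $\xi=\Omega/N$ and $g=\gamma/N$. As $N\to\infty$,
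\[
\mu/N^2\to\sin^2\varphi/\Omega^2,\qquad 4N^2\sin^2\tfrac\xi2\to\Omega^2 .
\]
Hence $N$ can be fixed so large that (\ref{eq:angles}) holds and
\begin{align}
&\frac{\mu g^2\Omega}{\Omega-x}\le1-g, \label{eq:gcond}\\
&W_N:=\frac{Ng\mu}{2}\Big(4\sin^2\tfrac\xi2-\frac{\Omega x}{N^2}\Big)>\frac{\delta^{5/2}}{32}. \label{eq:WN}
\end{align}
Here the left side of (\ref{eq:gcond}) has a limit below $1$ by (\ref{eq:gamma}), and $W_N\to W$.

Fix $K$ for the moment, and write $A_k=\|\hat y_k\|$. By Lemma~\ref{lem:probe}, $\|y_k-z(k/N)\|\le\eta$, so that $1-\eta\le\|y_k\|\le\kappa+\eta$. The $A_k$ are therefore bounded independently of $\eta$, $\nu$ and the solution, which provides the constant $B$ in (\ref{eq:routine}). The terms $O(\eta)$ below are uniform in $\nu$ and in the solution.

The motion in slot $k$ has length at most $\eta+gA_k$. By (\ref{eq:z}),
\begin{equation}
\|y_{k+1}-y_k\|\le x/N+gA_k+3\eta. \label{eq:incr}
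\end{equation}
When a length $\ell$ of the last pulse of the slot has been covered, $\|z-y_k\|\le\ell+O(\eta)$. The probe contributes at least $-\kappa\eta$. The integral of $z^Tu$ over slot $k$ is therefore at least
\[
g\,y_k^T\hat y_k-\tfrac12g^2A_k^2-O(\eta).
\]
Summing over $k$ and using (\ref{eq:corr}) and (\ref{eq:incr}) results in
\begin{align*}
\int z^Tu\,dt\ge{}&\frac g2\sum_{k=0}^K\Big[(1-g)A_k^2+4\mu\sin^2\tfrac\xi2\\
&\qquad-\mu\Big(\frac xN+gA_k\Big)^2\Big]-g\mu\kappa^2-O(\eta).
\end{align*}
By the Cauchy--Schwarz inequality,
\[
\Big(\frac xN+gA_k\Big)^2\le\Omega\Big(\frac{x}{N^2}+\frac{g^2A_k^2}{\Omega-x}\Big).
\]
After this substitution, the coefficient of $A_k^2$ is nonnegative by (\ref{eq:gcond}). Since $L=(K+1)/N$,
\[
\int z^Tu\,dt\ge LW_N-g\mu\kappa^2-O(\eta).
\]
In view of (\ref{eq:WN}), choosing first $K$ large and then $\eta$ small gives $D/L>\delta^{5/2}/32$.

\end{document}
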